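\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\ba{\mathbf a}
\def\cA{\mathcal A}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sequential matrix completion:\\ minimax rates and an honest stopping rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of an $m_1\times m_2$ matrix of rank $k$ with entries bounded by $\ba$ when the entries to be observed may be chosen sequentially. No incoherence or conditioning assumption is made. Let $d=m_1+m_2$, and let the errors be independent and centered, with variance $\sigma^2$ and bound $U$, where $2\sigma\le U\le\sigma\sqrt{d/\log d}$. For an expected sample size $Ckd\le n\le cm_1m_2$, the minimax squared error per entry is of order $\ba^2\wedge k(\sigma^2d+\ba^2)/n$. Every design fixed in advance incurs an error of order at least $\ba^2\wedge k(\sigma^2d+\ba^2d)/n$, which can be $d$ times larger. The sequential rate is attained in polynomial time, in ten rounds of sampling, and without knowledge of $k$. For known variance we also construct confidence sets and a stopping rule that are honest over all bounded matrices. When $U$ is comparable to $\sigma$ and the level is small and fixed, the expected sample size of the rule is optimal up to constants at every rank, for target errors between $Ck(\sigma^2d+\ba^2)/(m_1m_2)$ and $c\ba^2$ and ranks $k\le c(m_1\wedge m_2)$.
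\end{abstract}

\section{Introduction}

Matrix completion asks for a large $m_1\times m_2$ matrix $M_0$ to be reconstructed from $n\ll m_1m_2$ entries of a noisy version
\[
Y=M_0+E.
\]
A matrix of rank $k$ has of the order of $kd$ free parameters, where $d=m_1+m_2$. If its singular vectors are incoherent and there is no noise, it can be recovered exactly from a small random sample of its entries \cite{CR}.

The statistical theory usually replaces incoherence by the assumption that the entries of $M_0$ are bounded by $\ba$. Under uniform sampling with noise level $\sigma$, the squared error per entry is then of order
\begin{equation}\label{passive}
(\sigma+\ba)^2\,\frac{kd}{n};
\end{equation}
see \cite{KLT,NW} for bounds up to logarithmic factors and \cite{Klopp,LW} for their removal. This rate does not improve as the noise vanishes. The loss is serious when accurate measurements have a wide range, as with distances or values of a kernel.

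One would also like to know when enough entries have been collected. Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} proved that honest confidence sets adapting to the rate \eqref{passive} exist in the Bernoulli model with known variance. Carpentier, Klopp and L\"offler \cite{CKL} proposed a construction based on a residual sum of squares, and gave as a motivation the need for stopping rules that guarantee a prescribed precision under sequential sampling. But a statistician who samples sequentially can often decide where to sample as well as when to stop. We determine the cost of a guaranteed precision in that setting.

Our main result is that sequential sampling replaces \eqref{passive} by
\begin{equation}\label{active}
\sigma^2\,\frac{kd}{n}+\ba^2\,\frac{k}{n}
\end{equation}
as soon as $n\ge Ckd$, provided the operator norm of the noise is of order $\sigma\sqrt d$. Thus entries as large as $\sigma\sqrt d$ cost nothing in the rate. This follows from an oracle inequality for arbitrary $M_0$ and $E$ (Theorem \ref{thm_upper}). The estimator runs in polynomial time and uses ten rounds of sampling. For the bounded noise models and sample sizes of Corollary \ref{cor_minimax}, no number of rounds improves on the minimum of \eqref{active} and $\ba^2$, and no design fixed in advance improves on the minimum of \eqref{passive} and $\ba^2$. For known variance, Theorem \ref{thm_stop} gives honest confidence sets and a stopping rule that attain \eqref{active} at unknown rank, with the bound on the noise in place of $\sigma$.

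The earlier guarantees for adaptive completion with noise that we know of need more structure, such as incoherent columns \cite{KS,BZ}. Leveraged sampling needs the leverage scores \cite{CBSW}, or a bounded condition number in order to estimate them \cite{EWW}. In the noiseless case with exactly low rank and unlimited rounds, one can search for pivots at random and perform Gaussian elimination; compare \cite{RP}. Sampling rows according to their residuals is a standard tool of low rank approximation \cite{FKV,DRVW}, but it presupposes the row norms or a pass over the whole matrix. Sublinear methods are known for special classes such as positive semidefinite matrices \cite{MW}. Stopping rules for trace regression with restricted isometry designs are given in \cite{CEGN}. In \cite{LCV}, confidence sets are used to divide a budget among several uniformly sampled matrices.

Our procedure follows the pattern of Clarkson's algorithm \cite{Clarkson}: solve the problem on a random subset, find the violators, and solve it again. The main new tool is Lemma \ref{lem_sampling}, a form of his sampling lemma for the semidefinite order. Related statements in \cite{CLM} rely on matrix concentration and lose a logarithmic factor. We also use a known randomized form \cite{CP,DC} of the barrier method of \cite{BSS}, and the geometric resampling of \cite{NB}. We do not know the least number of rounds, between two and ten, that attains \eqref{active}.

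\subsection{Notation, assumptions and some basic results}

We write $m=m_1\wedge m_2$ and $d=m_1+m_2$. The Frobenius, operator and entrywise maximum norms of a matrix $A$ are $\|A\|_2$, $\|A\|$ and $\|A\|_\infty$. Its $i$th row is $A_i$, its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, and $[A]_k$ is a best approximation of rank at most $k$. The Euclidean distance from a vector $y$ to a subspace $V$ is $\dist(y,V)$. The letters $C,c$ denote positive numerical constants that may change from line to line. For $1\le k\le m$ and $\ba>0$, let
\[
\cA(k,\ba)=\{M\in\bR^{m_1\times m_2}:\ \rank(M)\le k,\ \|M\|_\infty\le\ba\}.
\]

\begin{definition}
A sequential procedure works in rounds. In each round it reads a set of entries of $Y$, chosen using the values read so far and an independent randomization. It decides in the same way when to stop and what to return. The number of distinct entries read is denoted by $\tau$.
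\end{definition}

Reading an entry again gives the same value, so the noise cannot be reduced by repetition. The Bernoulli model, in which each entry is read with probability $n/(m_1m_2)$, is a one-round design with $\bE\tau=n$. Running times refer to real arithmetic with singular value decompositions. When the noise is random, we make the same assumption as \cite{CKL}.

\begin{assumption}\label{noise}
The entries $\varepsilon_{ij}$ of $E$ are independent, with $\bE\varepsilon_{ij}=0$, $\bE\varepsilon_{ij}^2=\sigma^2$ and $|\varepsilon_{ij}|\le U$.
\end{assumption}

The noiseless case $\sigma=U=0$ is allowed. Under Assumption \ref{noise} there is a numerical constant $C^*\ge1$ such that
\begin{equation}\label{opnorm}
\bP\big(\|E\|>C^*(\sigma\sqrt d+Ut)\big)\le de^{-t^2}\qquad\text{for all }t>0.
\end{equation}
This is a consequence of \cite{BvH}; see Lemma 4 of \cite{Klopp} with all sampling probabilities equal to one.

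The sequential minimax risk is
\[
\cR(n,k)=\inf\,\sup\ \frac{\bE\|\widehat M-M_0\|_2^2}{m_1m_2}.
\]
The supremum is over $M_0\in\cA(k,\ba)$ and all noise laws satisfying Assumption \ref{noise}. The infimum is over sequential procedures with $\bE\tau\le n$ throughout this model. Restricting the infimum to one-round procedures defines $\cR_1(n,k)$.

\section{A sequential estimator for the matrix completion problem}

Fix an integer $h\ge2$. We define procedures $\cP_0,\cP_1,\cP_2$, each of which applies to a matrix $Y$ of any size with $\|Y\|_\infty\le1$. The procedure $\cP_\ell$ aims to read a fraction of order $q=h^{-\ell}$ of the entries.

The procedure $\cP_0$ reads all of $Y$ and sets to zero its singular values that are at most $2$.

For $\ell\ge1$, the procedure $\cP_\ell$ uses two operations. The first takes a set $R$ of rows and weights $w_i\in[1,h]$. It forms the matrix with rows $\sqrt{w_i/h}\,Y_i$, $i\in R$, applies $\cP_{\ell-1}$ to its transpose, and returns the column space $V(R,w)\subset\bR^{m_2}$ of the result. If $R$ is empty, it returns $\{0\}$.

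The second operation is a \emph{fit} of $Y$ on a subspace $V\subset\bR^{m_2}$. It applies the random map of Lemma \ref{lem_fit} to every row of $Y$. This reads at most $4\dim V$ columns and gives a matrix $Z$ with rows in $V$ such that
\begin{equation}\label{fit}
\bE\|Y_i-Z_i\|_2^2\le5\dist^2(Y_i,V)\qquad\text{for all }i.
\end{equation}

With $q=h^{-\ell}$ and fresh randomization at each step, $\cP_\ell$ proceeds as follows.

\begin{enumerate}
\item Put each row in $R_0$ independently with probability $1/h$ and give it weight $h$. Compute $V_0=V(R_0,h)$.

\item Compute a fit $Z$ of $Y$ on $V_0$, and let $\bar Z$ be $Z$ with its entries truncated to $[-1,1]$. A \emph{trial} on row $i$ reads the entries $Y_{ij}$, $j\in J$, where $J$ contains each column independently with probability $q$. It then raises an \emph{alarm} with probability
\[
1-\Big(1-\frac1h\Big)e^{-q\|Z_i-\bar Z_i\|_2^2}\prod_{j\in J}\Big(1-\frac{(Y_{ij}-\bar Z_{ij})^2}{4}\Big).
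\]
Run one trial on each row, and let $R_1$ be the set of rows that raise an alarm.

\item Run $h$ further trials on each $i\in R_1$. Let $w_i$ be the index of the first of these that raises an alarm, with $w_i=h$ if none does. Compute $V_1=V(R_1,w)$.

\item Let $V=V_0+V_1$ and $r=\dim V$, and let $P$ be the orthogonal projector on $V$. If $r=0$, return $0$. Otherwise compute a fit $Z'$ of $Y$ on $V$. Also read each column $j$ independently with probability $\gamma_j=1\wedge P_{jj}(r+qm_2)/r$. Let $S$ be diagonal, with $S_{jj}=1/\gamma_j$ for these columns and $S_{jj}=0$ for the others. Return
\[
\widehat M=Z'+(Y-Z')SP.
\]
\end{enumerate}

Given $0<n\le m_1m_2$ and a positive $b\ge\|Y\|_\infty$, set $h=\lfloor\sqrt{m_1m_2/n}\rfloor$. Our estimator is
\begin{equation}\label{estimator}
\widehat M=b\,\cP_2(Y/b)\quad\text{if }h\ge2,\qquad \widehat M=b\,\cP_0(Y/b)\quad\text{if }h=1.
\end{equation}

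\begin{theorem}\label{thm_upper}
Let $Y=M_0+E$, where $M_0$ and $E$ are fixed matrices with $\|Y\|_\infty\le b$ and $\|E\|\le b$. Let $0<n\le m_1m_2$ and
\[
\kappa=\min_{1\le k\le m}\Big\{k+\frac{n}{b^2}\,\frac{\|M_0-[M_0]_k\|_2^2}{m_1m_2}\Big\}.
\]
The estimator \eqref{estimator} uses at most ten rounds and runs in polynomial time. For a numerical constant $C_1\ge1$, with expectations taken over its randomization,
\[
\frac{\bE\|\widehat M-M_0\|_2^2}{m_1m_2}\le C_1\frac{b^2\kappa}{n},\qquad
\bE\rank(\widehat M)\le C_1\kappa,\qquad
\bE\tau\le C_1\Big(n+\frac{\kappa^2d^2}{n}\Big).
\]
\end{theorem}

If $M_0$ has rank at most $k$, then $\kappa\le k$, and $\bE\tau\le2C_1n$ whenever $n\ge kd$. The theorem is also of interest without noise. Suppose $\|M_0\|_\infty\le\ba$ and $\|M_0-[M_0]_k\|_2^2\le\delta\ba^2m_1m_2$. Taking $b^2=\ba^2(1+\delta d)$ and $n=kd+k/\delta$, or reading everything if this exceeds $m_1m_2$, we match that error bound up to a constant from $O(kd+k/\delta)$ entries on average.

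\begin{proof}[Proof of Theorem \ref{thm_upper}]
By scaling we may take $b=1$. Consider any matrix, of any size, of the form
\begin{equation}\label{decomp}
Y=M+E+G,\qquad \|Y\|_\infty\le1,\quad\|E\|\le1,\quad\rank(M)\le k,
\end{equation}
with $k\ge1$. Put $\kappa_q=k+q\|G\|_2^2$. We prove by induction on $\ell\le2$ that the output of $\cP_\ell$ satisfies
\begin{equation}\label{claim}
\bE\big[q\|\widehat M-M\|_2^2+\rank(\widehat M)\big]\le C\kappa_q,\qquad q=h^{-\ell}.
\end{equation}

Let $\ell=0$. Weyl's inequality gives $\sigma_{k+j}(Y)\le1+\sigma_j(G)$, so $\rank(\widehat M)\le\kappa_1$. The matrix $\Delta=\widehat M-M$ has rank at most $2\kappa_1$, and $\|\widehat M-Y+E\|\le3$. Hence
\[
\|\Delta\|_2^2=\langle\Delta,\widehat M-Y+E\rangle+\langle\Delta,G\rangle
\le\big(3\sqrt{2\kappa_1}+\|G\|_2\big)\|\Delta\|_2,
\]
which proves \eqref{claim}. Now let $\ell\ge1$.

\medskip\noindent\emph{The trials.}
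Condition on $Z$. Let $e_i=q\|Y_i-Z_i\|_2^2$, and let $\pi_i$ be the probability that a trial on row $i$ raises an alarm. Then
\[
1-\pi_i=\Big(1-\frac1h\Big)e^{-q\|Z_i-\bar Z_i\|_2^2}\prod_{j}\Big(1-\frac{q(Y_{ij}-\bar Z_{ij})^2}{4}\Big)>0.
\]
Since $|Y_{ij}-Z_{ij}|=|Y_{ij}-\bar Z_{ij}|+|\bar Z_{ij}-Z_{ij}|$, the quantity $q\|Y_i-\bar Z_i\|_2^2+q\|\bar Z_i-Z_i\|_2^2$ lies between $e_i/2$ and $e_i$. In particular $1-\pi_i\le e^{-e_i/8}$, and
\begin{equation}\label{odds}
\frac1h\le\pi_i\le\frac1h+e_i,\qquad o_i:=\frac{\pi_i}{1-\pi_i}\ge\frac{e_i}{8}.
\end{equation}
The weight $w_i$ in Step 3 is a truncated geometric variable with mean at most $1/\pi_i$.

\medskip\noindent\emph{The two recursive calls.}
Let $s\in\{0,1\}$. Given what precedes the selection of $R_s$, the rows are selected and weighted independently, and $\bE[w_i\mathbf 1_{i\in R_s}]\le1$. Because $w_i\le h$, the matrix passed to $\cP_{\ell-1}$ is again of the form \eqref{decomp}. Its parameter $\kappa_{hq}$ equals
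\[
\kappa^{(s)}=k+q\sum_{i\in R_s}w_i\|G_i\|_2^2.
\]
Conditional independence across rows gives
\begin{equation}\label{kappas}
\bE\kappa^{(s)}\le\kappa_q,\qquad \bE\big[\kappa^{(s)}|R_s|\big]\le\kappa_q\,(1+\bE|R_s|).
\end{equation}
The induction hypothesis therefore implies
\begin{equation}\label{calls}
\bE\Big[q\sum_{i\in R_s}w_i\dist^2(M_i,V_s)+\dim V_s\Big]\le C\kappa_q.
\end{equation}

\medskip\noindent\emph{Few rows raise an alarm.}
The rows $M_i$ lie in a space of dimension at most $k$, on which $\dist^2(\cdot,V_0)$ is a positive semidefinite quadratic form. Lemma \ref{lem_sampling}, applied to $R_0$, gives a set $D_0$ with $\bE|D_0|\le6kh$ and
\[
\sum_{i\notin D_0}\dist^2(M_i,V_0)\le5h\sum_{i\in R_0}\dist^2(M_i,V_0).
\]
By \eqref{fit} and $\|E_i\|_2\le1$, the expectation of $e_i$ given Step 1 is at most
\[
15q\big(\dist^2(M_i,V_0)+\|G_i\|_2^2+1\big).
\]
Bound $\pi_i$ by $1$ on $D_0$ and by \eqref{odds} elsewhere. With \eqref{calls} and $q\le1/h$, this yields
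\begin{equation}\label{few}
\bE|R_0|+\bE|R_1|\le C\Big(\frac{m_1}{h}+\kappa_qh\Big).
\end{equation}

\medskip\noindent\emph{The space $V$ nearly contains the rows of $M$.}
Condition on $Z$ again, and let $R'=\{i\in R_1:w_i\ge1/(2\pi_i)\}$. Rows belong to $R'$ independently, with probabilities $\pi_i'\le\pi_i$. As $h\ge1/\pi_i$, the event $w_i<1/(2\pi_i)$ requires an alarm in fewer than $1/(2\pi_i)$ trials. It has probability at most $1/2$, and it is impossible when $\pi_i\ge1/2$. Thus
\[
\pi_i'\ge\frac{\pi_i}{2},\qquad o_i':=\frac{\pi_i'}{1-\pi_i'}\ge\frac{o_i}{4},\qquad \frac{1}{\pi_i'}\le4w_i\quad\text{for }i\in R'.
\]
Lemma \ref{lem_sampling}, applied to $R'$, gives a set $D_1$ with $\bE\sum_{i\in D_1}o_i'\le6k$ and
\[
\sum_{i\notin D_1}\dist^2(M_i,V_1)\le20\sum_{i\in R_1}w_i\dist^2(M_i,V_1).
\]
For $i\in D_1$ we use instead that $Z_i\in V_0$. By \eqref{odds} and $q\le1/h\le o_i$,
\[
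q\dist^2(M_i,V_0)\le3\big(e_i+q+q\|G_i\|_2^2\big)\le108\,o_i'+3q\|G_i\|_2^2.
\]
Since $V$ contains $V_0$ and $V_1$, these bounds and \eqref{calls} give
\begin{equation}\label{space}
\bE\big[q\|M-MP\|_2^2+r\big]\le C\kappa_q.
\end{equation}

\medskip\noindent\emph{The last step.}
Condition on $V$, and suppose $r\ge1$. The rows of $\widehat M$ lie in $V$, so $\rank(\widehat M)\le r$. If $\gamma_j=0$, the $j$th row of $P$ vanishes. Given $Z'$, the mean of $\widehat M$ is therefore $YP$, and the mean of $\|\widehat M-YP\|_2^2$ is
\[
\sum_{j:\gamma_j>0}\frac{1-\gamma_j}{\gamma_j}\,P_{jj}\sum_i(Y_{ij}-Z'_{ij})^2\le\frac{r}{r+qm_2}\,\|Y-Z'\|_2^2.
\]
Using \eqref{fit} and $\|E\|_2^2\le m_2$, we get
\[
\bE\big[\|\widehat M-YP\|_2^2\mid V\big]\le15\big(\|M-MP\|_2^2+\|G\|_2^2+r/q\big).
\]
This also holds for $r=0$. Moreover $\|YP-M\|_2^2\le3(\|M-MP\|_2^2+\|G\|_2^2+r)$. Together with \eqref{space}, this proves \eqref{claim}.

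\medskip\noindent\emph{The number of entries.}
Outside its recursive calls, $\cP_\ell$ reads on average at most
\[
4m_1\bE\dim V_0+qm_1m_2+hqm_2\bE|R_1|+m_1(5\,\bE r+qm_2)
\]
entries. The recursive calls of $\cP_1$ read at most $(|R_0|+|R_1|)m_2$ entries. By \eqref{calls} and \eqref{few}, the expected total for $\cP_1$ is at most
\[
C\Big(\frac{m_1m_2}{h}+\kappa_qm_1+\kappa_qhm_2\Big).
\]
The procedure $\cP_2$ applies $\cP_1$ to matrices of size $m_2\times|R_s|$, at conditional expected cost at most $C(m_2|R_s|/h+\kappa^{(s)}m_2+\kappa^{(s)}h|R_s|)$. By \eqref{kappas}, \eqref{calls} and \eqref{few}, its expected total is at most
\begin{equation}\label{cost}
C\Big(\frac{m_1m_2}{h^2}+\kappa_qd+\kappa_q^2h^2\Big).
\end{equation}

Now take $M=[M_0]_k$ and $G=M_0-M$, with $k$ attaining the minimum that defines $\kappa$. The number $q=h^{-2}$ lies between $n/(m_1m_2)$ and $4n/(m_1m_2)$, so $\kappa_q\le4\kappa$. The three bounds follow from \eqref{claim} and \eqref{cost}, since $h^2\le d^2/n$ and $\kappa d\le n+\kappa^2d^2/n$. If $h=1$, they follow from the case $\ell=0$ and $m_1m_2\le4n$.

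\medskip\noindent\emph{The number of rounds.}
Step 2 takes one round, because the sets $J$ do not depend on $Z$. Step 4 also takes one round. The positions read in the first round of $\cP_{\ell-1}$ do not depend on the values of its input, so the further trials in Step 3 can share that round. The numbers of rounds thus satisfy $T_0=1$ and $T_\ell=2T_{\ell-1}+2$, which gives $T_2=10$. Every step runs in polynomial time. The sets $R'$, $D_0$ and $D_1$ appear only in the analysis.
\end{proof}

\section{Minimax rates}

\begin{theorem}\label{thm_lower}
Let $1\le k\le m$ and $U\ge2\sigma$. Suprema below are over $M_0\in\cA(k,\ba)$ and noise laws satisfying Assumption \ref{noise}.
\begin{itemize}
\item[(i)] Let $0<\eta\le\ba^2/16$. Every sequential procedure with $\sup\bP(\|\widehat M-M_0\|_2^2>\eta m_1m_2)\le1/8$ satisfies
\[
\sup\bE\tau\ge c\,\min\Big\{m_1m_2,\ k\Big(d+\frac{\sigma^2d+\ba^2}{\eta}\Big)\Big\}.
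\]
\item[(ii)] If $0<n\le m_1m_2/2$, then $\cR_1(n,k)\ge\dfrac{\ba^2}{32}\Big(1\wedge\dfrac{kd}{n}\Big)$.
\end{itemize}
\end{theorem}

Combining Theorems \ref{thm_upper} and \ref{thm_lower} gives the minimax rate.

\begin{corollary}\label{cor_minimax}
Let $2\sigma\le U\le\sigma\sqrt{d/\log d}$, $1\le k\le m$ and $0<n\le cm_1m_2$. Then, up to numerical constants,
\[
\cR(n,k)\asymp
\begin{cases}
\ba^2 & \text{if } n\le ckd,\\[1mm]
\ba^2\wedge\dfrac{k(\sigma^2d+\ba^2)}{n} & \text{if } n\ge Ckd,
\end{cases}
\qquad\qquad
\cR_1(n,k)\gtrsim\ba^2\wedge\frac{(\sigma+\ba)^2kd}{n}.
\]
The upper bounds are attained in polynomial time with at most ten rounds.
\end{corollary}

In particular, when $\sigma\sqrt d\le\ba$, the sequential risk falls from order $\ba^2$ to order $\ba^2/d$ as $n$ grows from $ckd$ to $Ckd$. The one-round risk stays of order $\ba^2$.

\begin{proof}[Proof of Theorem \ref{thm_lower}]
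Assume $m_1\le m_2$ and put $g=\lfloor m_1/k\rfloor\ge m_1/(2k)$. Unless stated otherwise, the errors are independent symmetric signs times $\sigma$, independent of the random matrix $M_0$. For (i), write $n=\sup\bE\tau$ and view the procedure as reading one new entry at a time.

\medskip\noindent\emph{The term $kd$.}
Let $N=km_2$ and $\delta=4\sqrt\eta\le\ba$. For $\theta$ uniform on $\{-1,1\}^{k\times m_2}$, let $M_\theta\in\cA(k,\ba)$ consist of $g$ stacked copies of $\delta\theta$, followed by zero rows. Let $M_{\hat\theta}$ be a nearest matrix of this form to $\widehat M$, and let $H$ be the Hamming distance between $\hat\theta$ and $\theta$. Then $\delta^2gH\le\|\widehat M-M_\theta\|_2^2$. So $H\le N/8$ with probability at least $7/8$, and
\begin{equation}\label{hamming}
\bE H\le N/4.
\end{equation}
A coordinate of $\theta$ none of whose copies is read is decoded wrongly with probability $1/2$. Hence $\bE H\ge(N-n)/2$, and $n\ge N/2\ge kd/4$.

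\medskip\noindent\emph{The term $\sigma^2kd/\eta$.}
We may assume $\delta\le\sigma/2$, since otherwise the previous bound suffices. We use Assouad's method for adaptive designs, as in \cite{ACD}. On the nonzero entries of $M_\theta$, let $Y_{ij}$ take the values $\pm\sqrt{\sigma^2+\delta^2}$ with mean $(M_\theta)_{ij}$. These errors have variance $\sigma^2$ and are bounded by $2\sigma$, so \eqref{hamming} still holds.

The two possible laws of such an entry have chi-square divergence $4\delta^2/\sigma^2$. Let $\tau_l$ be the number of copies of coordinate $l$ that are read. By the chain rule, the Kullback--Leibler divergence between the laws of the observations under $\theta$ and under $\theta$ with coordinate $l$ reversed is at most $4\delta^2\bE_\theta\tau_l/\sigma^2$. The inequalities of Pinsker and Jensen give
\[
\bE H\ge\frac N2\Big(1-\sqrt{\frac{2\delta^2n}{\sigma^2N}}\Big).
\]
By \eqref{hamming}, $n\ge\sigma^2N/(8\delta^2)\ge\sigma^2kd/(256\eta)$.

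\medskip\noindent\emph{The term $k\ba^2/\eta$.}
We may assume $\ba^2/\eta\ge8d$. Then $s=\lceil8\eta m_1m_2/(k\ba^2)\rceil\le m_2$. Take $k$ disjoint groups of $g$ rows, and mark $\lfloor m_2/s\rfloor$ disjoint segments of length $s$ in each row. Each group has $Q\ge m_1m_2/(4ks)$ segments. Independently in each group, choose a uniform segment and fill it with $\ba$ times one random sign. Set all other entries to zero. The resulting matrix belongs to $\cA(k,\ba)$.

Let $H$ now count the chosen segments on which the squared error of $\widehat M$ is at least $\ba^2s$. As before, $\bE H\le k/4$. A chosen segment that is never touched contributes to $H$ with probability at least $1/2$. So at least $k/2$ chosen segments are touched on average.

Fix the noise, the randomization and all groups other than group $l$. Until it touches the chosen segment of group $l$, the procedure behaves as if that group were zero. Its first $\lfloor Q/4\rfloor$ readings in the group therefore touch the segment with probability at most $1/4$. Applying Markov's inequality to the number of readings in each group gives $k/2\le k/4+4n/Q$. Thus
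\[
n\ge\frac{kQ}{16}\ge\frac{m_1m_2}{64s}\ge c\,\min\Big\{m_1m_2,\frac{k\ba^2}{\eta}\Big\}.
\]
This proves (i).

\medskip\noindent\emph{One round.}
Let $\gamma=k^{-1}\wedge m_2/(4n)$. Give the rows independent labels $l_i\in\{0,\dots,k\}$, each nonzero label having probability $\gamma$. Let row $i$ of $M_0$ be zero if $l_i=0$, and $\ba$ times row $l_i$ of a uniform $k\times m_2$ sign matrix otherwise.

Condition on the design, and let $n_j$ be the number of entries read in column $j$. Fix an unread entry $(i,j)$. With probability $k\gamma(1-\gamma)^{n_j}$, the label $l_i$ is nonzero and differs from the labels of all rows read in that column. The sign of the entry is then independent of the data, and its mean squared error is at least $\ba^2$. Therefore the risk is at least
\[
\frac{\ba^2k\gamma}{m_2}\,\bE\sum_j\Big(1-\frac{n_j}{m_1}\Big)(1-\gamma)^{n_j}
\ge\ba^2k\gamma\Big(1-\frac{n}{m_1m_2}-\frac{\gamma n}{m_2}\Big)\ge\frac{\ba^2k\gamma}{4}.
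\]
Since $m_2\ge d/2$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_minimax}]
By Markov's inequality, a procedure with risk at most $\eta/8$ satisfies the hypothesis of Theorem \ref{thm_lower}(i). For $n\le cm_1m_2$, this is impossible when $\eta$ is a small multiple of $\ba^2\wedge k(\sigma^2d+\ba^2)/n$. If also $n\le ckd$, it is impossible for $\eta=\ba^2/16$. This gives the lower bounds on $\cR$. The bound on $\cR_1$ follows from $\cR_1\ge\cR$ and Theorem \ref{thm_lower}(ii).

The zero estimator has risk at most $\ba^2$. For $n\ge Ckd$, use \eqref{estimator} with $n/(4C_1)$ in place of $n$ and
\[
b=\ba+C^*\big(\sigma\sqrt d+U\sqrt{3\log d}\big)\le\ba+C\sigma\sqrt d,
\]
and truncate the entries of the result to $[-\ba,\ba]$. We always have $\|Y\|_\infty\le b$, and $\bP(\|E\|>b)\le d^{-2}$ by \eqref{opnorm}. Applying Theorem \ref{thm_upper} conditionally on $E$, we get $\bE\tau\le n/2+m_1m_2/d^2\le n$. The risk is at most $Ckb^2/n+4\ba^2/d^2$, and $n\le d^2$.
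\end{proof}

\section{A non-asymptotic confidence set and a stopping rule}

In this section $\ba$, $U$ and $\sigma$ are known, as in \cite{CKL}. Let $b\ge\ba+3C^*U\sqrt d$, $0<n\le m_1m_2$ and $x\ge1$. Compute the estimator \eqref{estimator}. Let $\widetilde M$ be its projection on the ball $\{M:\|M\|_2\le\ba\sqrt{m_1m_2}\}$, and put $\hat k=\rank(\widetilde M)$. The projection is a rescaling, and it increases neither the rank nor the distance to any $M_0\in\cA(m,\ba)$.

In one further round, read each entry independently with probability
\[
p_{ij}=1\wedge p\Big(1+\frac{\widetilde M_{ij}^2}{\ba^2}\Big),\qquad p=\frac{n}{m_1m_2},
\]
and let $B_{ij}$ indicate the selected entries. Their expected number is at most $2n$. We use a weighted version of the residual sum of squares in \cite{CKL},
\[
\hat r_n=\frac{1}{m_1m_2}\sum_{i,j}\frac{B_{ij}}{p_{ij}}\big((Y_{ij}-\widetilde M_{ij})^2-\sigma^2\big).
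\]
With $z$ the numerical constant of Lemma \ref{lem_rss}, the confidence set is
\begin{equation}\label{set}
C_n=\Big\{M:\ \frac{\|M-\widetilde M\|_2^2}{m_1m_2}\le\hat\rho_n\Big\},\qquad
\hat\rho_n=2\hat r_n+\frac{zb^2(\hat k+x)}{n}.
\end{equation}

For the stopping rule, fix a precision $\eta>0$ and a level $\alpha\in(0,1)$, and set
\[
b=\ba+3C^*U\sqrt d+\sqrt{\eta d},\qquad n_j=\frac{2^jb^2}{\eta}\wedge m_1m_2,\qquad x_j=\log(1/\alpha)+3(j+1).
\]
At stage $j=0,1,\dots$, construct \eqref{set} with $(n_j,x_j)$ and fresh randomization. If that run of \eqref{estimator} is about to request more than $32C_1n_j$ distinct entries, abandon it and use $\widehat M=0$. Stop as soon as $\hat\rho_{n_j}\le\eta$ or $n_j=m_1m_2$. Return the current set $\widehat C$ and the current value $\hat\rho$ of $\hat\rho_{n_j}$.

\begin{theorem}\label{thm_stop}
Suppose that Assumption \ref{noise} holds and $\|M_0\|_\infty\le\ba$. Let $\alpha,\alpha'\in(0,1)$.
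\begin{itemize}
\item[(i)] With $b=\ba+3C^*U\sqrt d$ and $x=\log(4/\alpha)$, we have $\bP(M_0\in C_n)\ge1-\alpha-2e^{-d}$. If $M_0\in\cA(k,\ba)$ and $n\ge kd$, then $\bE\tau\le Cn$ and, with probability at least $1-\alpha-\alpha'-2e^{-d}$,
\[
\hat\rho_n\le C\Big(\frac{k}{\alpha'}+x\Big)\frac{U^2d+\ba^2}{n}.
\]
\item[(ii)] Let $k_\eta$ be the least $k\ge1$ with $\|M_0-[M_0]_k\|_2^2\le c_0\eta m_1m_2$, where $c_0>0$ is a numerical constant. The stopping rule satisfies
\[
\bE\tau\le N_\eta:=C\big(k_\eta+\log(1/\alpha)\big)\Big(d+\frac{U^2d+\ba^2}{\eta}\Big).
\]
With probability at least $1-\alpha-2e^{-d}$, we have $M_0\in\widehat C$ and, provided $N_\eta\le m_1m_2$, also $\hat\rho\le\eta$.
\end{itemize}
\end{theorem}

Coverage holds whatever the rank of $M_0$, and $k_\eta\le k$ on $\cA(k,\ba)$. Suppose that $2\sigma\le U\le C\sigma$, that $\eta\le\ba^2/16$, and that $\alpha$ is fixed with $\alpha+2e^{-d}\le1/8$. By Theorem \ref{thm_lower}(i), the rule is then optimal up to constants on $\cA(k,\ba)$, even among procedures that know $k$, as long as $k(d+(U^2d+\ba^2)/\eta)$ is at most a small multiple of $m_1m_2$.

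\begin{proof}[Proof of Theorem \ref{thm_stop}]
Let $\Omega$ be the event of Lemma \ref{lem_rss}, on which Theorem \ref{thm_upper} applies conditionally on $E$. Write $L=\|\widetilde M-M_0\|_2^2/(m_1m_2)$. By that lemma, outside a part of $\Omega$ of probability at most $4e^{-x}$,
\begin{equation}\label{sandwich}
L\le\hat\rho_n\le\bar\rho_n:=3L+\frac{2zb^2(\hat k+x)}{n}.
\end{equation}
By Theorem \ref{thm_upper}, for a run carried out to its end,
\begin{equation}\label{meanradius}
\bE[\bar\rho_n\mid E]\le\frac{Cb^2(\kappa+x)}{n}\qquad\text{on }\Omega.
\end{equation}
The complement of $\Omega$ contributes at most $2m_1m_2e^{-d}\le C$ to $\bE\tau$. Part (i) follows from \eqref{sandwich}, Theorem \ref{thm_upper} and Markov's inequality applied to $3L+2zb^2\hat k/n$.

For (ii), imagine that all stages are run, up to the first with $n_j=m_1m_2$. Since $\sum_j4e^{-x_j}\le\alpha$, with probability at least $1-\alpha-2e^{-d}$ the event $\Omega$ occurs and \eqref{sandwich} holds at every stage. This proves coverage.

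Put $t_j=n_j\eta/b^2$ and $N=C_2(k_\eta+\log(1/\alpha))b^2/\eta$, where $C_2$ is large in terms of $c_0$. We choose the constant in $N_\eta$ so that $N\le N_\eta$. If $N>m_1m_2$, nothing remains to be proved, so assume $N\le m_1m_2$.

Consider a stage with $n_j\ge N$. There $\kappa\le k_\eta+c_0t_j\le2c_0t_j$. Also $x_j\le c_0t_j$, because $j\le1+\log_2t_j$. As $b^2\ge\eta d$, we have $\kappa d\le n_j$ for $c_0\le1/2$. On $\Omega$, the run is therefore abandoned with conditional probability at most $1/16$. For $c_0$ small, the right side of \eqref{meanradius} is at most $\eta/16$. Call the stage \emph{good} if the run is not abandoned and $\bar\rho_{n_j}\le\eta$. Given $E$, on $\Omega$, the stages with $n_j\ge N$ are good independently, each with probability at least $7/8$.

The last stage has $h=1$ and is deterministic given $E$, so it is always good on $\Omega$. Together with \eqref{sandwich}, this proves the assertion about $\hat\rho$.

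Let $j^*$ be the first stage with $n_j\ge N$, so that $n_{j^*}\le2N$. If stage $j^*+2t$ is started, then either none of the stages $j^*+t,\dots,j^*+2t-1$ is good, or \eqref{sandwich} fails at one of them. The probability that this happens and $\Omega$ occurs is at most
\[
8^{-t}+\sum_{j\ge t}4e^{-x_j}\le2\cdot8^{-t}.
\]
Once started, stage $j$ reads at most $Cn_j$ entries on average. Hence $\bE\tau\le C+CN\sum_{t\ge0}4^t8^{-t}\le N_\eta$.
\end{proof}

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem_sampling}
Let $x_1,\dots,x_N\in\bR^k$. Let $R$ contain each index $i$ independently with probability $\pi_i\in(0,1)$. There is a set $D=D(R)$, disjoint from $R$, such that
\[
\sum_{i\notin D}x_ix_i^T\preceq5\sum_{i\in R}\frac{x_ix_i^T}{\pi_i}
\qquad\text{and}\qquad
\bE\sum_{i\in D}\frac{\pi_i}{1-\pi_i}\le6k.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and put $c_i=4/\pi_i$ and $\theta_i=c_i/(c_i-1)$. Given $R$, choose $T\subset R^c$, with a fixed rule for ties, to maximize
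\[
\det(A)\prod_{i\in T}\theta_i
\qquad\text{subject to}\qquad
A=\delta I+\sum_{i\in R}c_ix_ix_i^T-\sum_{i\in T}x_ix_i^T\succ0.
\]
The empty set is feasible. Let $D=(R\cup T)^c$ and $\lambda_i=x_i^TA^{-1}x_i$. From $\tr(A^{-1}A)=k$ we obtain
\begin{equation}\label{trace}
\sum_{i\in R}c_i\lambda_i-\sum_{i\in T}\lambda_i\le k.
\end{equation}

Fix $i$ and condition on $R\setminus\{i\}$. Let $F_0$ be the value of the maximum when the index $i$ is deleted from the problem. Let $F_1$ and $F_2$ be its values when $i\in R$ and $i\notin R$, and put $u_i=F_1/F_0-1$. We repeatedly use the identity
\[
\det(A+sxx^T)=\det(A)\,(1+sx^TA^{-1}x),
\]
and the fact that the updated matrix is positive definite exactly when the last factor is positive. If $A_0$ is optimal for $F_0$ and $t=x_i^TA_0^{-1}x_i$, then $F_1\ge F_0(1+c_it)$. So $0\le t\le u_i/c_i$.

Suppose $i\in R$. Removing the term $c_ix_ix_i^T$ from $A$ gives $F_0\ge F_1(1-c_i\lambda_i)$; this is trivial if the last factor is not positive. Hence
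\begin{equation}\label{in}
c_i\lambda_i\ge\frac{u_i}{1+u_i}\ge\frac{u_i\wedge1}{2}.
\end{equation}

Suppose $i\notin R$. If $i\in T$, removing it from $T$ cannot increase the objective. Thus $\lambda_i\le\theta_i-1\le\pi_i/3$. When $u_i<1$ we can say more. Adding $i$ to the optimal set for $F_0$ is feasible and shows that
\[
F_2\ge\theta_iF_0(1-u_i/c_i)>F_0.
\]
In this case, therefore, $i\in T$. Moving $i$ from $T$ to $R$ gives $F_1\ge(F_2/\theta_i)(1+(c_i+1)\lambda_i)$. The last two inequalities imply
\[
1+(c_i+1)\lambda_i\le\frac{1+u_i}{1-u_i/c_i},\qquad\text{that is,}\qquad
\lambda_i\le\frac{u_i}{c_i-u_i}\le\frac{\pi_iu_i}{3}.
\]
We have shown that, for $i\notin R$,
\begin{equation}\label{out}
\lambda_i\mathbf 1_{i\in T}\le\frac{\pi_i(u_i\wedge1)}{3},\qquad \mathbf 1_{i\in D}\le u_i\wedge1.
\end{equation}

The variable $u_i$ is independent of the event $i\in R$. By \eqref{in} and \eqref{out}, index $i$ contributes at least $\pi_i\bE(u_i\wedge1)/6$ to the expectation of the left side of \eqref{trace}. Consequently,
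\[
\bE\sum_{i\in D}\frac{\pi_i}{1-\pi_i}\le\sum_i\pi_i\,\bE(u_i\wedge1)\le6k.
\]
Since $A\succ0$, the required matrix inequality holds with $\delta I$ added to its right side. There are only finitely many maps $R\mapsto D$, so one of them occurs for arbitrarily small $\delta$. That map has both properties.
\end{proof}

The next lemma is known, up to the values of the constants \cite{CP,DC}. We include the barrier argument of \cite{BSS} in its randomized form.

\begin{lemma}\label{lem_fit}
Given a subspace $V\subset\bR^N$ of dimension $r$, one can draw in polynomial time a random linear map $\Pi:\bR^N\to V$ that uses at most $4r$ coordinates of its argument and satisfies $\bE\|y-\Pi y\|_2^2\le5\dist^2(y,V)$ for every $y$.
\end{lemma}

\begin{proof}
Assume $r\ge1$. Let $v_j\in\bR^r$ be the rows of a matrix whose columns form an orthonormal basis of $V$, so that $\sum_jv_jv_j^T=I$. Starting from $A=rI$, we maintain $A\succ0$ and $\tr A^{-1}=1$, which imply $A\succeq I$. At each step put
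\[
W=(A-I/2)^{-1},\qquad\beta=\tr W-1>0,\qquad g_j=\frac{v_j^TW^2v_j}{\beta}-v_j^TWv_j.
\]
The eigenvalues $a_l$ of $A^{-1}$ and $\omega_l$ of $W$ satisfy $\omega_l=a_l+a_l\omega_l/2$. Thus $\sum_la_l\omega_l=2\beta$ and, by Jensen's inequality,
\[
\tr W^2=2\beta+\frac12\sum_la_l\omega_l^2\ge2\beta+2\beta^2.
\]
It follows that $\sum_jg_j\ge1$. Draw $j$ with probability proportional to $g_j\vee0$, and replace $A$ by $A-I/2+v_jv_j^T/g_j$. The Sherman--Morrison formula shows that $\tr A^{-1}=1$ again. The expected coefficient added to any fixed $v_jv_j^T$ is at most $1$.

After $4r$ steps, let $rs_j$ be the total coefficient added to $v_jv_j^T$. At most $4r$ of the $s_j$ are nonzero, and $\bE s_j\le4$. Since $A\succ0$, we have $\sum_js_jv_jv_j^T\succeq I$. Let $\Pi y$ minimize $\sum_js_j(y_j-f_j)^2$ over $f\in V$. This linear map is the identity on $V$, so it suffices to consider $y\perp V$. Then
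\[
\|y-\Pi y\|_2^2=\|y\|_2^2+\|\Pi y\|_2^2\le\|y\|_2^2+\sum_js_j(\Pi y)_j^2\le\|y\|_2^2+\sum_js_jy_j^2,
\]
and we take expectations.
\end{proof}

\begin{lemma}\label{lem_rss}
Suppose that Assumption \ref{noise} holds, $\|M_0\|_\infty\le\ba$ and $b\ge\ba+3C^*U\sqrt d$. There are a numerical constant $z$ and an event $\Omega$ determined by $E$, with $\bP(\Omega)\ge1-2e^{-d}$ and $\|E\|\le b$ on $\Omega$, for which the following holds. Let $\widetilde M$ be any estimator computed before the $B_{ij}$ are drawn, with rank $\hat k$, and let $\Delta=M_0-\widetilde M$. For $x\ge1$, outside a part of $\Omega$ of probability at most $4e^{-x}$,
\[
\big|m_1m_2\hat r_n-\|\Delta\|_2^2\big|\le\frac12\|\Delta\|_2^2+\frac{zb^2(\hat k+x)}{2p}.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $\|E\|\le3C^*U\sqrt d$ and
\[
|\langle E,M_0-[M_0]_k\rangle|\le2U\sqrt d\,\|M_0-[M_0]_k\|_2\qquad\text{for }0\le k\le m.
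\]
By \eqref{opnorm} and Hoeffding's inequality, $\bP(\Omega^c)\le(d+2m+2)e^{-2d}\le2e^{-d}$.

Put $\xi_{ij}=(Y_{ij}-\widetilde M_{ij})^2-\sigma^2$. Then
\[
m_1m_2\hat r_n-\|\Delta\|_2^2
=2\langle E,\Delta\rangle+\sum_{i,j}(\varepsilon_{ij}^2-\sigma^2)+\sum_{i,j}\Big(\frac{B_{ij}}{p_{ij}}-1\Big)\xi_{ij}
=:\mathrm I+\mathrm{II}+\mathrm{III}.
\]
Write $\Delta=(M_0-[M_0]_{\hat k})+([M_0]_{\hat k}-\widetilde M)$. The first matrix has Frobenius norm at most $\|\Delta\|_2$. The second has rank at most $2\hat k$ and Frobenius norm at most $2\|\Delta\|_2$. On $\Omega$ we therefore have
\[
|\mathrm I|\le2b\big(1+2\sqrt{2\hat k}\big)\|\Delta\|_2\le\frac14\|\Delta\|_2^2+Cb^2(\hat k+1).
\]
Hoeffding's inequality gives $|\mathrm{II}|\le U^2\sqrt{m_1m_2x/2}\le b^2x$ with probability at least $1-2e^{-x}$.

For $\mathrm{III}$, condition on $Y$ and $\widetilde M$. Only entries with $p_{ij}<1$ contribute, and for these $p_{ij}\ge p$ and $\Delta_{ij}^2\le2\ba^2p_{ij}/p$. Since $|\xi_{ij}|\le2\Delta_{ij}^2+2U^2$, each summand is bounded by $4b^2/p$, and the sum of the variances is at most
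\[
\frac{16\ba^2\|\Delta\|_2^2+8U^4m_1m_2}{p}\le\frac{16b^2(\|\Delta\|_2^2+b^2)}{p}.
\]
Bernstein's inequality gives $|\mathrm{III}|\le\frac14\|\Delta\|_2^2+Cb^2x/p$ with probability at least $1-2e^{-x}$. Adding the three bounds proves the lemma.
\end{proof}

\end{document}
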